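# Smallest Approximate Pareto Sets for Multicriteria Shortest Paths with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S^*_\varepsilon$ be the minimum size of a $(1+\varepsilon)$-Pareto set of paths in an $n$-vertex graph with $d$ criteria. Hanusse, Ilcinkas and Lentz asked whether $S^*_\varepsilon$ can be approximated within a constant factor in polynomial time when the arc weights are bounded. We study this question for fixed $d$, fixed $\varepsilon$ and polynomially bounded weights.

For every $d$, we give a polynomial-time algorithm that returns at most $S^*_\varepsilon$ paths forming a $(1+\varepsilon)^{O(d^2)}$-Pareto set. Under the Exponential Time Hypothesis (ETH), polynomial time requires an exponent $\Omega(d)$, even if $O(S^*_\varepsilon)$ paths are allowed.

If the accuracy must remain $1+\varepsilon$, then for integer weights and every $d\ge4$ we obtain a constant factor in time $\exp((\log n)^{d-2+o(1)})$. Under ETH, the exponent $d-2$ is optimal, even with weights in $\{0,1\}$.

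**2012 ACM Subject Classification** Theory of computation → Shortest paths; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Pareto set, multicriteria, shortest paths, asymmetric $k$-center, Exponential Time Hypothesis

## 1 Introduction

### 1.1 Context and Motivation

A route planner that handles several criteria should offer a short list of routes, in which every user finds one that is nearly as good as their favorite. Approximate Pareto sets formalize this requirement and can be computed in polynomial time. However, the standard algorithms may return far more paths than the instance requires.

Hanusse, Ilcinkas and Lentz [12] meet this difficulty with their algorithm Frame. In one of their experiments, it keeps about sixty paths where two would suffice. They ask for a polynomial-time constant-factor approximation of the minimum size when the weights are bounded.

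This restriction is natural, since durations and prices span a limited range. It also changes the problem. With bounded integer weights and a fixed accuracy, the optimum for one destination is polylogarithmic, so exhaustive search takes quasi-polynomial time. NP-hardness is therefore not to be expected. The issue is whether the small range of the costs can be exploited in polynomial time.

### 1.2 Problem Description and State of the Art

The input is a directed graph with $n\ge2$ vertices, a source $s$, and a rational $\varepsilon\in(0,1]$. Each arc has $d$ rational weights in $\{0\}\cup[1,C]$. The cost $(P_1,\dots,P_d)$ of a path $P$ is the sum of its weight vectors. The number $d$ is fixed. The weights are *bounded* if $C\le n^{O(1)}$.

A path $P$ *$\lambda$-covers* $P'$ if $P_i\le\lambda P'_i$ for all $i$. A *$\lambda$-Pareto set* for a vertex $v$ is a set of incomparable paths from $s$ to $v$ that $\lambda$-covers every path from $s$ to $v$. Any covering set becomes incomparable after pruning, so we ignore this condition. Let $S^*_{v,\varepsilon}$ be the minimum size of a $(1+\varepsilon)$-Pareto set for $v$, and let $S^*_\varepsilon=\sum_v S^*_{v,\varepsilon}$.

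An algorithm has *exponent* $K$ and *size ratio* $\rho$ if it returns $(1+\varepsilon)^K$-Pareto sets for all vertices, of total size at most $\rho S^*_\varepsilon$.

Papadimitriou and Yannakakis [20] show that $S^*_{v,\varepsilon}=O(L^{d-1})$, where
$$L=\log(nC)/\varepsilon .$$
Some $(1+\varepsilon)$-Pareto set can be found in fully polynomial time, for instance by the algorithm of [21].

The minimization of its size is studied by Vassilvitskii and Yannakakis [22] and, for explicitly given points, by Koltun and Papadimitriou [15]. The latter solve the case $d=2$ exactly and give a constant size ratio for $d=3$. With bounded integer weights, exact Pareto sets have polynomial size and can be computed by label setting [16]. For such weights, the question of [12] thus concerns $d\ge4$.

The closest work is by Diakonikolas and Yannakakis [8]. For $d=2$ they obtain size ratio $2$. For any $d$, they obtain size ratio $O(d\log S^*_\varepsilon)$ with any fixed exponent above $1$. They also use the relation between size ratio $1$ and the asymmetric $k$-center problem, and get exponent at most $9$ for $d=3$. In higher dimension, this relation gives exponent $O(\log^* S^*_\varepsilon)$ through the algorithms of [19, 1]. A general $k$-center algorithm cannot give a constant unless P = NP [5].

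Hardness is also known for related geometric problems: covering by rectangles is APX-hard [4], and constant factors were recently ruled out for hitting lines [7]. These results do not concern costs of bounded range.

### 1.3 Contributions

Our main result is an algorithm called Anchor. For fixed $\varepsilon$ and bounded weights, it runs in polynomial time with size ratio $1$ and exponent $O(d^2)$. To our knowledge, no earlier algorithm achieves a constant size ratio and a constant exponent in every dimension in this setting. Under ETH, the exponent must grow at least linearly with $d$.

We also determine the cost of keeping exponent $1$. For bounded integer weights, a second algorithm, Slice, has size ratio $O(d)$ and quasi-polynomial running time. Under ETH, the power of $\log n$ in this running time is optimal for every $d\ge4$. Hence, for integer weights and under ETH, the question of [12] with exponent $1$ has a positive answer exactly when $d\le3$.

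| | Criteria | Exponent | Size ratio | Time | Ref. |
|---|---|---|---|---|---|
| Known, integer weights | $3$ | $1$ | $O(1)$ | polynomial | [15] |
| Known | any $d$ | $1+\eta$ | $O(d\log S^*_\varepsilon)$ | polynomial | [8] |
| Known | any $d$ | $O(\log^* S^*_\varepsilon)$ | $1$ | polynomial | [8, 1] |
| Anchor | any $d$ | $O(d^2)$ | $1$ | polynomial | Corollary 7 |
| Impossible under ETH | $d\ge15$ | $\lfloor (d-1)/14\rfloor$ | $O(1)$ | polynomial | Theorem 18 |
| Slice, integer weights | $d\ge4$ | $1$ | $12d+5$ | $\exp(O(\log^{d-2}n\log\log n))$ | Theorem 10 |
| Impossible under ETH | $d\ge4$ | $1$ | $O(1)$ | $\exp(O(\log^{d-2-\eta}n))$ | Theorem 16 |

**Table 1** Results for fixed $d$, fixed $\varepsilon$ and bounded weights. Here $\eta\in(0,1)$ is any constant, and factors polynomial in the input size are omitted.

All our algorithms and reductions are deterministic.

## 2 Preliminaries

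**Notations.** We write $[R]=\{1,\dots,R\}$. Vectors are compared coordinatewise, and $q+r$ is obtained by adding the number $r$ to each coordinate of $q$. Constants in running times may depend on the fixed parameters.

A point $p\in\mathbb Z^d$ *reaches $q$ within $r$* if $p\le q+r$. These radii add up along chains. A set reaches another set within $r$ if each point of the second is reached within $r$ by a point of the first. We denote by $\mathrm{cov}_r(Q)$ the minimum size of a subset of $Q$ that reaches $Q$ within $r$.

**Logarithmic Grid.** Given an integer *offset* $K\ge1$, set $g(P)_i=0$ if $P_i=0$, and $g(P)_i=K+\lfloor\log_{1+\varepsilon}P_i\rfloor$ otherwise. Simple paths are mapped into $\{0,\dots,m-1\}^d$ with $m=O(K+L)$. For every coordinate $i$ and every integer $r\ge0$:

- **(G1)** if $P_i\le(1+\varepsilon)^rP'_i$, then $g(P)_i\le g(P')_i+r$;
- **(G2)** if $g(P)_i\le g(P')_i+r$ and $r<K$, then $P_i\le(1+\varepsilon)^{r+1}P'_i$.

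**Greedy Covering.** Suppose that at most $\lambda k$ elements, with $\lambda\ge1$, can be covered by $k$ sets of a given family. Then the greedy algorithm uses at most $(1+\ln\lambda)k$ sets. Indeed, share the cost of each chosen set among the elements it newly covers. The $i$-th element from the end pays at most $\min(1,k/i)$.

**Label Cover.** We use ETH in the following form [14]: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

A *label cover instance* is a bipartite multigraph with a relation in $\Sigma\times\Sigma$ on each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices with elements of $\Sigma$.

▶ **Theorem 1** (Moshkovitz and Raz [17]). *For every $\delta>0$, there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to label cover instances with at most $N^{1+o(1)}$ edges. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

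We may assume that the multigraph is $D$-regular, for a constant $D$ depending on $\delta$. We recall the standard argument.

Replace each left vertex by one copy per incident edge. Put on these copies a $D'$-regular expander with normalized second absolute eigenvalue at most $\delta/|\Sigma|$, and give each copy the edges of its $D'$ neighbors. The expander mixing lemma [13], applied to each label, shows that the value increases by at most $\delta$. Do the same on the right.

Now *clone* each left vertex $D'$ times, each clone keeping all the edges of the original. Cloning preserves the value, and the result is $D'^2$-regular. It remains to rescale $\delta$.

By taking disjoint copies, we may also assume that each side has at least $N$ vertices. Finally, we give parallel edges the intersection of their relations.

## 3 Anchor (any dimension)

### 3.1 Anchored Boxes

Fix an integer $h\ge1$, a radius $r\ge1$ and a set $Q\subseteq\{0,\dots,m-1\}^d$ with $m\ge2$. Let $b=\lceil m^{1/h}\rceil$, so that each coordinate has $h$ digits in base $b$.

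The idea is to round each point downwards, one digit at a time, allowing an extra radius $r$ per digit. This can happen at most $dh$ times. Once no further digit can be erased, all the useful candidates are confined to a small region, where exhaustive search is affordable.

A *box* of *shape* $\sigma\in\{0,\dots,h\}^d$ is a product
$$B=\prod_{i=1}^d\big[a_ib^{\sigma_i},(a_i+1)b^{\sigma_i}\big)\subseteq[0,b^h)^d$$
with integers $a_i$. Its lowest corner is denoted by $\mathrm{low}(B)$, and its *height* is $\mathrm{ht}(B)=\sum_i\sigma_i$.

If $\sigma_i<h$, let $B^{(i)}$ be the box containing $B$ whose shape is obtained by increasing $\sigma_i$ by one. Let $B^+$ be the box containing $B$ whose shape is obtained by increasing every $\sigma_i<h$ by one.

▶ **Definition 2** (Anchored and stuck boxes). *A point $p\in Q$* anchors *$B$ if $p\le\mathrm{low}(B)+\mathrm{ht}(B)\,r$. It* serves *$B$ if $p\le\mathrm{low}(B)+(\mathrm{ht}(B)+1)\,r$. A box $B$ is* stuck *if it is anchored by some point of $Q$, while no box $B^{(i)}$ is.*

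▶ **Lemma 3.** *Let $p\in Q$ and let $\sigma$ be a shape. All the stuck boxes $B$ of shape $\sigma$ served by $p$ have the same box $B^+$.*

**Proof.** Let $p'=p-(1+\sum_i\sigma_i)r$, and let $B$ be such a box. Then $p'\le\mathrm{low}(B)$.

Consider a coordinate $i$ with $\sigma_i<h$. The box $B^{(i)}$ has height $\mathrm{ht}(B)+1$ and is not anchored by $p$, so $p'\not\le\mathrm{low}(B^{(i)})$. This corner differs from $\mathrm{low}(B)$ at most in coordinate $i$. Therefore
$$\mathrm{low}(B^+)_i=\mathrm{low}(B^{(i)})_i<p'_i\le\mathrm{low}(B)_i .$$
The $i$-th side of $B^+$ is thus the aligned interval of length $b^{\sigma_i+1}$ that contains $p'_i$. If $\sigma_i=h$, this side is $[0,b^h)$. In both cases it depends only on $p$ and $\sigma$. ◀

### 3.2 Box Cover Algorithm

Algorithm 1 also receives a set $F$ of points that are already selected.

```
Input: Q, a subset F of Q, a radius r
Output: a subset X of Q
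1  foreach q in Q do
2      B ← the box of height 0 containing q
3      while some B^(i) is anchored do B ← B^(i)
4      record B, unless a point of F serves it
5  group the distinct recorded boxes by the pair (shape of B, B^+)
6  foreach group do
7      find a smallest subset of Q serving all its boxes
8  return the union X of these subsets
```
**Algorithm 1** Box Cover

▶ **Proposition 4.** *Suppose that $F\cup O$ reaches $Q$ within $r$, for some $O\subseteq Q$. Then* Box Cover *returns a set $X$ such that $|X|\le(h+1)^d|O|$ and $F\cup X$ reaches $Q$ within $(dh+1)r$. Its running time is $2^{b^d}$ times a polynomial.*

**Proof.** The box of Line 2 is anchored by $q$, so Line 3 ends with a stuck box $B$ containing $q$. Some point anchors $B$, and a point of $F\cup O$ reaches that point within $r$. The latter point serves $B$. Consequently, $O$ serves every recorded box.

The optimum of a group is at most the number of points of $O$ that serve one of its boxes. By Lemma 3, a point of $O$ is counted in at most one group per shape. There are $(h+1)^d$ shapes, which gives the bound on $|X|$.

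The final box $B$ of a point $q$ is served by some $p\in F\cup X$. As $\mathrm{low}(B)\le q$ and $\mathrm{ht}(B)\le dh$, we get $p\le q+(dh+1)r$.

A group has at most $b^d$ boxes, so Line 7 is solved by dynamic programming over the subsets of the group. There are at most $|Q|$ groups. ◀

### 3.3 From a Constant Ratio to the Optimal Size

We remove the factor $(h+1)^d$ with two ideas of Panigrahy and Vishwanathan [19]: a preprocessing that halves the remaining optimum, and repeated greedy covering. We prove the version of the first that we need.

▶ **Lemma 5** (after [19]). *One can compute in polynomial time a set $F\subseteq Q$ with the following property. There exists $O\subseteq Q$ such that $|F|+2|O|\le\mathrm{cov}_r(Q)$ and $F\cup O$ reaches $Q$ within $5r$.*

**Proof.** Write $p\to q$ if $p\le q+r$. Call $q\in Q$ *closed* if $p\to q$ implies $q\to p$ for all $p\in Q$. Start from $F=\emptyset$. As long as some closed point is not reached by $F$ within $2r$, add it to $F$.

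Let $O^*$ attain $\mathrm{cov}_r(Q)$. For $q\in F$, choose $o_q\in O^*$ with $o_q\to q$. Then $q\to o_q$. The points $o_q$ are distinct, since otherwise a point of $F$ would reach a later one within $2r$. Let $O'$ consist of the points of $O^*$ that $F$ does not reach within $2r$. Then $|O'|\le|O^*|-|F|$.

A point $o\in O'$ is not closed, so there is $p\in Q$ with $p\to o$ and $o\not\to p$. Choose $\pi(o)\in O^*$ with $\pi(o)\to p$. Then $\pi(o)\ne o$, and $\pi(o)$ reaches $o$ within $2r$.

Take a maximal family of disjoint pairs $(\pi(o),o)$ inside $O'$, and let $O$ be the set of their first entries. We have $2|O|\le|O'|$.

The set $F\cup O$ reaches within $2r$ all paired points and all points of $O^*\setminus O'$. For every other $o\in O^*$, maximality shows that $\pi(o)$ is one of these points. Thus $F\cup O$ reaches $O^*$ within $4r$, and $Q$ within $5r$. ◀

Let $T$ be the number of iterations of $\lambda\mapsto1+\ln\lambda$ needed to bring $(h+1)^d$ down to at most $2$. Set
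$$K=10(dh+1+T)+2 .$$
Since $T=O(1+\log^*(dh))$, we have $K=O(dh)$ with an absolute constant. Algorithm Anchor performs the following steps for each destination $v$.

1. Compute a $(1+\varepsilon)$-Pareto set $\mathcal Q$ of simple paths by [21], keeping zero costs in a separate rounding class. Let $Q=g(\mathcal Q)$, with offset $K$.
2. Compute $F$ by Lemma 5 with $r=2$.
3. Compute $X$ by Box Cover with $r=10$.
4. Repeat $T$ times: replace $X$ by a greedily chosen subset of $Q$ that reaches within $10$ all points of $X$ not reached by $F$ within $10$.
5. Return one path of $\mathcal Q$ for each point of $F\cup X$.

▶ **Theorem 6.** *Fix $d$ and $h$. For every vertex $v$,* Anchor *returns a $(1+\varepsilon)^{O(dh)}$-Pareto set of at most $S^*_{v,\varepsilon}$ paths. Its running time is $2^{O(L^{d/h})}$ times a polynomial in the input size and $1/\varepsilon$.*

**Proof.** Replace each path of a smallest $(1+\varepsilon)$-Pareto set by a path of $\mathcal Q$ that $(1+\varepsilon)$-covers it. The resulting paths $(1+\varepsilon)^2$-cover $\mathcal Q$. By (G1), $\mathrm{cov}_2(Q)\le S^*_{v,\varepsilon}$.

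Let $O$ be given by Lemma 5, so that $F\cup O$ reaches $Q$ within $10$. After Step 3, we have $|X|\le(h+1)^d|O|$. The set $O$ is a feasible solution in every iteration of Step 4. By the greedy bound, $|X|\le2|O|$ at the end. Hence $|F\cup X|\le S^*_{v,\varepsilon}$.

After Step 3, $F\cup X$ reaches $Q$ within $10(dh+1)$. Each iteration of Step 4 adds at most $10$ to this radius, so it ends at most at $K-2$. By (G2), the output $(1+\varepsilon)^{K-1}$-covers $\mathcal Q$. It therefore $(1+\varepsilon)^K$-covers every path to $v$.

Finally, $m=O(L)$ gives $b^d=O(L^{d/h})$. ◀

▶ **Corollary 7.** *For fixed $d$, fixed $\varepsilon$ and bounded weights, size ratio $1$ and exponent $O(d^2)$ are achieved in polynomial time. More generally, if $L=O(\log^c n)$ for a fixed integer $c\ge1$, the same holds with exponent $O(cd^2)$.*

**Proof.** Take $h=cd$ in Theorem 6. ◀

The second statement allows quasi-polynomial weights and inverse polylogarithmic $\varepsilon$. With bounded integer weights, each returned path can also be replaced in polynomial time by a Pareto path that dominates it. The output is then Pareto compatible in the sense of [12].

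## 4 Slice (no loss of accuracy)

In this section, the weights are integers and "covers" means "$(1+\varepsilon)$-covers". For a destination $v$, let $Q$ be the set of costs of the Pareto paths. It has at most $(nC+1)^d$ points and is computed in time polynomial in the input size and $C$ [16].

For $I\subseteq Q$, let $\mathrm{opt}(I)$ be the minimum number of points of $Q$ that cover $I$. Then $\mathrm{opt}(Q)=S^*_{v,\varepsilon}$.

### 4.1 Separation Property

Sort $Q$ by its last coordinate. A *cut* splits this list into a prefix $Q^-$ and a suffix $Q^+$. We use the logarithmic grid with offset $1$, and set $k_0=(d+1)m^{d-2}$.

▶ **Lemma 8.** *For every cut, at most $k_0$ points of $Q$ suffice to cover all the points that are covered by some point from the other side of the cut.*

**Proof.** Let the *cell* $\bar g(q)$ consist of the first $d-1$ coordinates of $g(q)$. An antichain of cells has at most $m^{d-2}$ members.

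Consider first the points $q\in Q^-$ covered from $Q^+$. If $q'\in Q^-$ and $p\in Q^+$ covers $q$, then $q'_d\le p_d\le(1+\varepsilon)q_d$. These points thus cover each other in the last coordinate. By (G2), one point from each of their minimal cells covers them all.

Consider next the points $q\in Q^+$ covered from $Q^-$. Let $H$ be the upward closure of $\bar g(Q^-)$ in $\mathbb Z^{d-1}$. One point of $Q^-$ from each minimal cell of $H$ covers every $q\in Q^+$ with $\bar g(q)\in H$.

By (G1), the remaining points satisfy $\bar g(q)\notin H$ and $\bar g(q)+1\in H$. Each line of direction $(1,\dots,1)$ contains at most one such cell, so there are at most $(d-1)m^{d-2}$ of them. In each of these cells, the first point of $Q^+$ covers the others.

In total we have used at most $(1+1+(d-1))m^{d-2}$ points. ◀

### 4.2 Covering with Few Points

The next procedure uses iterative reweighting [6, 3]. In each round, it finds an almost complete cover by exhaustive search among few candidates, in the spirit of [2].

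▶ **Lemma 9.** *Let $\ell=\lceil\log_2(|Q|+1)\rceil$. There is a procedure* Few$(I,k)$ *that either covers $I$ with at most $(3d+1)k$ points of $Q$, or fails. It fails only if $\mathrm{opt}(I)>k$. Its running time is $(2k\ell)^{O(k)}$ times a polynomial.*

**Proof.** Let $\tau=(6k\ell)^2$, and give weight $1$ to each point of $I$. We perform $\tau\ell$ rounds.

In a round, let $w_i(p)$ be the fraction of the weight carried by the set $\{q\in I:(1+\varepsilon)q_i<p_i\}$. For fixed $i$, these sets are nested. Keep one candidate $p\in Q$ for each value of the vector $(\lfloor dk\tau\,w_i(p)\rfloor)_{i\le d}$. Replacing a point by its candidate loses at most a fraction $1/(k\tau)$ of the weight.

Hence, if $\mathrm{opt}(I)\le k$, some set of at most $k$ candidates misses at most a fraction $1/\tau$ of the weight. We search exhaustively for such a set among the at most $(dk\tau+1)^d$ candidates, and fail if there is none. Otherwise, we double the weights of the missed points.

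After all the rounds, the total weight is at most $|I|(1+1/\tau)^{\tau\ell}\le2^{3\ell}$. Each point is therefore missed in at most $3\ell$ rounds, that is, in at most a fraction $3/\tau$ of them.

At most $k\tau\ell$ points were chosen overall, each defining one threshold per coordinate. They split $I$ into at most $(k\tau\ell+1)^d\le\tau^{3d/2}$ classes, in which all points are covered by the same chosen points.

By averaging, for any collection of classes, some round misses at most a fraction $3/\tau\le\tau^{-1/2}$ of them. Select such a round $3d+1$ times, each time for the classes that are still uncovered. No class remains, and we return the points of the selected rounds. ◀

### 4.3 Slice Algorithm

Algorithm Slice scans the sorted list $Q$. It maintains a segment $I$ and a cover of $I$, both initially empty. At each step, it appends the next point to $I$ and calls Few$(I,3k_0)$.

If the call succeeds, it updates the cover. If the call fails, it outputs the previous cover together with the new point, *closes* $I$, and starts an empty segment.

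If the last segment $I$ is nonempty, it finally outputs the result of the first successful call among Few$(I,1)$, Few$(I,2)$, and so on.

▶ **Theorem 10.** *For fixed $d\ge4$ and integer weights,* Slice *returns for every $v$ a $(1+\varepsilon)$-Pareto set of at most $(12d+5)S^*_{v,\varepsilon}$ Pareto paths. Its running time is $\exp(O(L^{d-2}\log(2L)))$ times a polynomial in the input size and $C$.*

**Proof.** Let $O$ be an optimal cover of $Q$. Lemma 8, applied to both ends of a segment $I$, gives $\mathrm{opt}(I)\le|O\cap I|+2k_0$.

A closed segment has $\mathrm{opt}(I)>3k_0$, so it contains more than $k_0$ points of $O$. It contributes at most $3k_0(3d+1)+1\le(9d+4)k_0$ points to the output. The closed segments thus contribute at most $(9d+4)|O|$ points.

For the last segment, the first success occurs for some $k\le\min(|O|,3k_0)$. This segment contributes at most $(3d+1)|O|$ points.

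All calls have $k=O(L^{d-2})$ and $\ell=O(L)$, which gives the running time. ◀

## 5 Can These Algorithms Be Improved?

Both lower bounds encode a formula in a grid whose side, measured in units of the radius, is much smaller than the formula. The next lemma turns such an encoding into a graph. Throughout, $N$ is assumed to be large.

▶ **Lemma 11.** *Fix $d$, $\varepsilon$, $\rho\ge1$, $\eta\in(0,1)$ and integers $j\ge1$, $a\ge2$. Suppose that a polynomial-time algorithm maps each 3-CNF formula with $N$ clauses to a nonempty set $Q\subseteq\mathbb Z^d$, a positive integer $U\le N^{O(1)}$ and a number $k$, such that:*

- *all coordinates have absolute value at most $U\cdot N^{1/a+o(1)}$;*
- *$\mathrm{cov}_U(Q)\le k$ if the formula is satisfiable, and $\mathrm{cov}_{jU}(Q)>2\rho k$ otherwise.*

*Then, under ETH, no algorithm with exponent $j$ and size ratio $\rho$ runs in time $\exp(O(\log^{a-\eta}n))$, even on acyclic graphs whose weight vectors are unit vectors.*

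**Proof.** Translate $Q$ so that its smallest coordinate is $0$, and let $\kappa=1/(2jU+1)$. For a large enough $A=O(U)$, we can compute, for each coordinate value $x$, a positive integer $A_x$ within a factor $(1+\varepsilon)^{\kappa/3}$ of $A(1+\varepsilon)^{2j\kappa x}$.

Since $2j\kappa U=1-\kappa$ and $2j\kappa(jU+1)=j+j\kappa$, we have
$$x\le x'+U\ \Rightarrow\ A_x\le(1+\varepsilon)A_{x'},\qquad x>x'+jU\ \Rightarrow\ A_x>(1+\varepsilon)^jA_{x'} .$$

For each $q\in Q$, build a route of unit vectors from $s$ to a common target, with cost $(A_{q_1},\dots,A_{q_d})$. The routes are internally disjoint. Let $n_0$ be the number of vertices other than the target. Each of them is reached by a single path. Replace the target by $n_0$ copies, each with its own copies of the incoming arcs.

If the formula is satisfiable, then $S^*_\varepsilon\le2n_0k$, so the algorithm returns at most $2\rho n_0k$ paths. Otherwise, it must return more than $2\rho k$ paths for each of the $n_0$ targets. The size of its output therefore decides satisfiability.

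As $\log n\le N^{1/a+o(1)}$, the total time is $2^{o(N)}$. ◀

### 5.1 Walk Systems

▶ **Definition 12** (Walk system). *Let $c\ge2$ and $R\ge1$. A* walk *is a pair $\omega=(y,x)$ of words in $[c]^R$, its start and its end. It* marks *position $i$ if $x_i=y_i$.*

*A* station *is a pair $(i,z)\in[R]\times[c]^R$. The walk* visits *it if $x_{\le i}=z_{\le i}$ and $y_{\ge i}=z_{\ge i}$.*

*A* walk system *consists of a regular bipartite multigraph on two copies of a set $Z$, and a family $\mathcal E$ of* elements *$(u,\omega,v,\omega')$, where $(u,v)$ is an edge and $\omega,\omega'$ are walks. Its family $\mathcal S$ of* sets *has one member for each vertex and each station. This set contains the elements in which that vertex appears with a walk visiting that station.*

A walk visits exactly one station for each position it marks, and no other station. Stations are essentially the rectangles that Pach and Tardos [18] use in their lower bound for $\varepsilon$-nets. The next proof adapts the pedestrian argument, attributed to Friedgut, for the theorem of Graham and Kleitman [11] on increasing trails.

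▶ **Lemma 13.** *Let $\mathcal U$ contain a fraction $p$ of the stations. There is a permutation $\pi$ of $[c]^R$ such that the walks $(y,\pi(y))$ visit only stations of $\mathcal U$ and mark on average at least $(p-1/c)R$ positions.*

**Proof.** Put one token on each word, and perform steps $i=1,\dots,R$.

In step $i$, consider each line of $c$ words that differ only at position $i$. Select the words $z$ of the line with $(i,z)\notin\mathcal U$. If exactly one word is selected, select a second one. Permute the tokens of the selected words cyclically, and leave the other tokens in place.

Let $\pi(y)$ be the final position of the token that starts at $y$. Its walk marks $i$ exactly when the token stays in place in step $i$. If the token is then at $z$, the visited station is $(i,z)$, which belongs to $\mathcal U$.

Each line loses at most one station of $\mathcal U$. The total number of marks is thus at least $|\mathcal U|-Rc^{R-1}$. ◀

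We now encode labels by lists of positions, using a product partition system of the kind found in set cover reductions [10]. Fractions of edges are counted with multiplicity.

▶ **Proposition 14.** *For all $\alpha,\theta\in(0,1/2)$, there are integers $R$ and $D$ with the following property. For all fixed $c\ge2$ and $t\ge1$, a formula with $N$ clauses can be mapped in polynomial time to a walk system with $N\le|Z|\le N^{1+o(1)}$, degree $tD$ and edge multiplicities at most $D$. Every edge carries an element, and:*

**(a)** *If the formula is satisfiable, each vertex $u$ has a list $J_u$ of at most $\alpha R$ positions such that the sets $(u,(i,z))$ with $i\in J_u$ cover $\mathcal E$.*

**(b)** *Otherwise, assign any walk $\omega_u$ to each vertex $u$. Then at most a fraction $\theta$ of the edges $(u,v)$ are such that both walks mark at least $\theta R$ positions and $(u,\omega_u,v,\omega_v)\notin\mathcal E$.*

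**Proof.** Let $q=\lceil1/\alpha\rceil$ and $\Lambda=q\ln(1/\theta)$. Take the $D$-regular label cover instance of Section 2 with $\delta=\theta/\Lambda^2$, and clone every vertex $t$ times.

Let $R=q^{|\Sigma|}$, and identify $[R]$ with the set of functions $f:\Sigma\to[q]$. For a label $\sigma$, let $J(\sigma)=\{f:f(\sigma)=1\}$. A walk *allows* $\sigma$ if it marks no position of $J(\sigma)$.

For an edge $(u,v)$, put $(u,\omega,v,\omega')$ in $\mathcal E$ if no label allowed by $\omega$ and label allowed by $\omega'$ together satisfy the edge. A walk with $x=y$ allows no label, so every edge carries an element.

For (a), take a satisfying labeling $(\sigma_u)$ and set $J_u=J(\sigma_u)$. In every element, one of the two walks does not allow the label of its vertex. It then marks a position in the list of that vertex.

For (b), a walk that allows $k$ labels marks at most $(1-1/q)^kR$ positions. A walk with at least $\theta R$ marks thus allows at most $\Lambda$ labels. Give each vertex a uniformly random label allowed by its walk, if there is one. Each edge counted in (b) is satisfied with probability at least $1/\Lambda^2$. The fraction of these edges is therefore at most $\delta\Lambda^2=\theta$. ◀

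Note that a fraction $f$ of the edges contains at least $ft|Z|$ distinct pairs $(u,v)$.

### 5.2 The Running Time of Slice

We hash the two ends of an edge to a cell of a $(d-2)$-dimensional grid, and store their identities inside the cell.

Let $Z=\{0,\dots,|Z|-1\}$ and $U=|Z|c^R$. Let $\langle w\rangle\in\{0,\dots,c^R-1\}$ be the lexicographic rank of a word $w$. A *string* is a sequence $\xi=(w,u,w')$ with $w,w'\in[c]^R$ and a *middle letter* $u\in Z$.

Given a hash function $\psi:Z\to\{0,\dots,m-1\}^a$, set
$$k_1=am\langle w\rangle+\psi_1(u),\qquad k_i=\psi_i(u)\ \ (2\le i\le a),\qquad f=uc^R+\langle w'\rangle ,$$
so that $0\le f<U$. Define
$$\mathrm{enc}(\xi)=\Big(3Uk_1+f,\ 3Uk_2,\ \dots,\ 3Uk_a,\ -3U\sum_ik_i-f\Big)\in\mathbb Z^{a+1}.$$
For a prefix $\pi$, let $\mu(\pi)$ be the coordinatewise minimum of $\mathrm{enc}$ over the strings that begin with $\pi$.

▶ **Lemma 15.**

1. *$\mu(\pi)\le\mathrm{enc}(\xi)$ if and only if $\xi$ begins with $\pi$.*
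2. *If $\mathrm{enc}(\xi)\le\mathrm{enc}(\xi')+U$, then the middle letters of $\xi$ and $\xi'$ have the same hash value.*

**Proof.** For the first item, only the direct implication needs a proof. Let $A(\xi)$ be the first coordinate of $\mathrm{enc}(\xi)$, and let $B(\xi)$ be the opposite of the last one. If $\mu(\pi)\le\mathrm{enc}(\xi)$, then $A(\xi)\ge\min A$ and $B(\xi)\le\max B$, where the extrema are over the strings beginning with $\pi$.

Suppose that $\pi$ stops before the middle letter. Both $A(\xi)$ and $B(\xi)$ lie in $[3Uam\langle w\rangle,\,3Uam(\langle w\rangle+1))$. So $\langle w\rangle$ lies in the interval of ranks of the words beginning with $\pi$, as required.

Suppose that $\pi$ includes the middle letter. Coordinates $2,\dots,a$ are then constant on the strings beginning with $\pi$, and those of $\mathrm{enc}(\xi)$ are at least as large. Their sum is $B-A$, so $\min A\le A(\xi)\le\max A$. This forces the value of $k_1$, hence of $w$. It also puts $f$ in the interval of values prescribed by $\pi$. So $\xi$ begins with $\pi$.

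For the second item, the first $a$ coordinates give $k_i\le k'_i$ for all $i$. The last one gives $\sum k'_i\le\sum k_i$. Thus $k_i=k_i'$ for all $i$, and the hash values agree. ◀

▶ **Theorem 16.** *Assume ETH, and fix $d\ge4$, $\varepsilon$, $\rho\ge1$ and $\eta\in(0,1)$. No algorithm with exponent $1$ and size ratio $\rho$ runs in time $\exp(O(\log^{d-2-\eta}n))$, even on acyclic graphs with weights in $\{0,1\}$.*

**Proof.** Apply Proposition 14 with $\alpha=1/(200\rho)$, $\theta=1/4$, $c=16$ and $t=Rc^{2R}$.

*Pieces.* Write an element as $(u,(y,x),v,(y',x'))$. Split each set of a left vertex into $c^R$ *pieces*, according to the value of $y'$. Split each set of a right vertex according to the value of $x$. We call this value the *context* of the piece. Counting empty pieces, there are $W=2|Z|Rc^{2R}$ of them.

Associate with the element the two strings
$$\xi=(x,v,x'),\qquad \zeta=(\overline{y'},u,\overline y),$$
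where a bar denotes reversal. Membership in a piece prescribes exactly one prefix of $\xi$ and one prefix of $\zeta$:

- for a left vertex $u$, station $(i,z)$ and context $y'$, they are $z_{\le i}$ and $(\overline{y'},u,\overline{z_{\ge i}})$;
- for a right vertex $v$, station $(i,z)$ and context $x$, they are $(x,v,z_{\le i})$ and $\overline{z_{\ge i}}$.

*Hashing.* Let $m$ be the least power of two with $m^{d-2}\ge|Z|\log|Z|$. Hash the right vertices to $\{0,\dots,m-1\}$ and the left vertices to $\{0,\dots,m-1\}^{d-3}$. An edge *collides* if an edge with a different pair of ends has the same pair of hash values.

Draw the two functions independently from pairwise independent families of polynomial size. A given edge collides with probability at most $2tD/m+tD|Z|/m^{d-2}=o(1)$. By exhaustive search, we find functions for which at most $1/12$ of the edges collide.

*Points.* An element gives the point $(\mathrm{enc}(\xi),\mathrm{enc}(\zeta))$, which has $2+(d-2)$ coordinates. A piece with prefixes $\pi,\pi'$ gives the point $(\mu(\pi),\mu(\pi'))+U$. Let $Q$ be the set of these points. Its coordinates are $O(Um)$ in absolute value, and $m\le N^{1/(d-2)+o(1)}$.

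By Lemma 15, a piece reaches an element within $U$ exactly when it contains it. An element reaches another element within $U$ only if their edges have the same pair of hash values.

*Satisfiable case.* By (a), at most $\alpha W$ pieces reach all the elements. To reach the pieces themselves, group them by side, station, context and hash value of their vertex. Two points of a group differ by less than $U$ in every coordinate, so one point per group suffices. There are $O(m^{d-3})=o(W)$ groups. Hence $\mathrm{cov}_U(Q)\le2\alpha W$.

*Unsatisfiable case.* Suppose that $Y\subseteq Q$ reaches $Q$ within $U$, and that $|Y|\le W/32$. On each side, at most $1/16$ of the pieces are in $Y$. For every vertex and context, apply Lemma 13 to the stations whose piece is not in $Y$.

Given two words $x$ and $y'$, we assign walks as follows. A left vertex takes the walk that ends at $x$ in its permutation for context $y'$. A right vertex takes the walk that starts at $y'$ in its permutation for context $x$.

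For uniform $x$, $y'$ and a uniform vertex of either side, the expected fraction of unmarked positions is at most $1/16+1/c=1/8$. By Markov's inequality, the walk has fewer than $R/4$ marks with probability at most $1/6$. So for some $x$ and $y'$, at least $2/3$ of the edges have two walks with at least $R/4$ marks.

By (b), at least $2/3-1/4-1/12=1/3$ of the edges do not collide and form an element with their two walks. The left walk of such an element ends at $x$, and its right walk starts at $y'$. The pieces containing it therefore have the contexts used above, and none of them is in $Y$.

Each of these elements must then be reached by an element of $Y$ with the same ends $(u,v)$. This gives $|Y|\ge t|Z|/3=W/6$, a contradiction.

We conclude by Lemma 11 with $j=1$, $a=d-2$ and $k=2\alpha W$, since $2\rho k<W/32$. ◀

### 5.3 The Exponent of Anchor

To resist an exponent $j$, we stack $j$ covering problems with rapidly increasing gaps, as Chuzhoy et al. [5] do for asymmetric $k$-center. To keep the dimension linear in $j$, we arrange them in a product similar to the layers of [9].

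A *random pair* of a walk system is obtained by choosing a uniform edge $(u,v)$, and then independently a uniform set of $u$ and a uniform set of $v$. A uniformly chosen member of a random pair is uniform in $\mathcal S$.

▶ **Lemma 17.** *For all $\alpha,\beta\in(0,1/2)$, there is $\gamma\in(0,1)$ such that the following holds for every fixed $\lambda\ge1$. A formula with $N$ clauses can be mapped in polynomial time to a walk system with constant $c$ and $R$, with $N\le|Z|\le N^{1+o(1)}$ and with $\lambda\le|\mathcal E|/|\mathcal S|\le O(1)$, such that:*

**(a)** *If the formula is satisfiable, at most $\alpha|\mathcal S|$ sets cover $\mathcal E$.*

**(b)** *Otherwise, let $\mathcal U\subseteq\mathcal S$ contain both members of a random pair with probability at least $\beta$. Then at least $\gamma|\mathcal E|$ elements belong only to sets of $\mathcal U$.*

**Proof.** Use Proposition 14 with $\theta=\beta/4$ and $c=\lceil4/\beta\rceil$. We have $|\mathcal S|=2|Z|Rc^R$ and $t|Z|\le|\mathcal E|\le tD|Z|c^{4R}$. A large constant $t$ gives the required ratio, and (a) is immediate.

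For (b), let $p_u$ be the fraction of the sets of $u$ that lie in $\mathcal U$. The average of $p_up_v$ over the edges is at least $\beta$. So at least a fraction $\beta/2$ of the edges have $p_u,p_v\ge\beta/2$.

By Lemma 13, each vertex $u$ has a walk with at least $(p_u-1/c)R$ marks that visits only stations of its sets in $\mathcal U$. By Proposition 14(b), these walks form an element on at least a fraction $\beta/4$ of the edges. This gives at least $\beta t|Z|/4$ elements. We can take $\gamma=\beta/(4Dc^{4R})$, which does not depend on $t$. ◀

▶ **Theorem 18.** *Assume ETH. Fix $\varepsilon$, $\rho\ge1$, $\eta\in(0,1)$, and integers $j\ge1$, $a\ge2$ and $d\ge(2a+10)j+1$. No algorithm with exponent $j$ and size ratio $\rho$ runs in time $\exp(O(\log^{a-\eta}n))$, even on acyclic graphs with weights in $\{0,1\}$.*

*In particular, for $d\ge15$, no polynomial-time algorithm has exponent $\lfloor(d-1)/14\rfloor$ and a constant size ratio.*

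**Proof.** We build $j$ walk systems $(\mathcal S_l,\mathcal E_l)$ from the same formula. Set $\beta_0=1/2$ and $\alpha_1=2^{-j-2}/(\rho(j+1))$. For $l=1,\dots,j$, proceed in this order:

1. Let $\gamma_l$ be given by Lemma 17 for $\alpha_l$ and $\beta_{l-1}/2$. Set $\beta_l=\beta_{l-1}\gamma_l/4$.
2. Build the $l$-th system with $\lambda=2^j/\beta_l$.
3. Let $\Lambda_l$ be a constant upper bound on $|\mathcal E_l|/|\mathcal S_l|$. Set $\alpha_{l+1}=\alpha_l/\Lambda_l$.

For $0\le l\le j$, the *objects* of layer $l$ are the members of
$$V_l=\mathcal E_1\times\dots\times\mathcal E_l\times\mathcal S_{l+1}\times\dots\times\mathcal S_j .$$
For $l\ge1$, a *parent* of an object of $V_l$ is obtained by replacing its $l$-th entry by a set that contains this entry. Our choices give, for $1\le l\le j$,
$$\alpha_l|V_{l-1}|\le\alpha_1|V_0|\qquad\text{and}\qquad|V_l|\ge2^j|V_0|/\beta_l. \tag{1}$$

*Points.* In one system, give the vertices of each side distinct vectors $\psi(u)\in\mathbb Z^{a+1}$, with coordinate sum zero and entries $O(|Z|^{1/a})$ in absolute value. Encode a vertex $u$ with a walk $(y,x)$ by
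$$\big(\psi(u),\ \langle x\rangle,\ -\langle x\rangle,\ \langle\overline y\rangle,\ -\langle\overline y\rangle\big).$$
An element is encoded by its two halves, that is, by $2a+10$ coordinates. Distinct elements get distinct vectors of sum zero, which are incomparable. Let $M\le N^{1/a+o(1)}$ bound the absolute values of all entries in all the systems.

A set of a vertex $u$ is encoded as follows. In the half of $u$, take the coordinatewise minimum over all the walks that visit its station. In the other half, take $-M$ everywhere. Visiting a station confines $\langle x\rangle$ and $\langle\overline y\rangle$ to two intervals. Hence the vector of a set is at most that of an element exactly when the set contains the element.

The point of an object of $V_l$ is the concatenation of the vectors of its $j$ entries, multiplied by $j+1$, followed by the coordinate $j-l$. Add a *root* whose last coordinate is $j+1$ and whose other coordinates are $-(j+1)M$. Pad these points with zeros to obtain $Q\subseteq\mathbb Z^d$.

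*Satisfiable case.* The root reaches $V_0$ within $1$, and each object is reached within $1$ by its parents. By Lemma 17(a), some $\alpha_l|V_{l-1}|$ or fewer objects include a parent of every object of $V_l$. By (1),
$$\mathrm{cov}_1(Q)\le k:=(j+1)\alpha_1|V_0| .$$

*Unsatisfiable case.* Let $Y\subseteq Q$ have at most $2\rho k=2^{-j-1}|V_0|$ points. Call an object *free* if it is not in $Y$ and all its parents, if any, are free.

The root reaches no object of $V_j$ within $j$. Because of the factor $j+1$, an object that reaches $o\in V_j$ within $j$ is either $o$ or an ancestor of $o$. It is thus enough to find a free object in $V_j$.

Independently for each system, draw a uniform element $e_l$ and a random pair. Let $\mathcal O_l$ consist of the $2^{j-l}$ objects of $V_l$ that start with $e_1,\dots,e_l$ and take each later entry from the corresponding pair. A uniform member of $\mathcal O_l$ is uniform in $V_l$, so
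$$\Pr[\mathcal O_l\cap Y\ne\emptyset]\le2^j|Y|/|V_l| .$$
This is at most $1/2$ for $l=0$. By (1), it is at most $\beta_l$ for $l\ge1$.

We show by induction that all the objects of $\mathcal O_l$ are free with probability at least $\beta_l$. The case $l=0$ has just been proved.

For $l\ge1$, condition on the choices in all systems except the $l$-th. Let $\mathcal U$ consist of the sets $S\in\mathcal S_l$ such that all the objects $(e_1,\dots,e_{l-1},S,\dots)$ with later entries from the chosen pairs are free. All the objects of $\mathcal O_{l-1}$ are free exactly when the $l$-th pair lies in $\mathcal U$.

By induction, with probability at least $\beta_{l-1}/2$ over the conditioning, $\mathcal U$ contains a random pair with probability at least $\beta_{l-1}/2$. In that case, Lemma 17(b) shows that $e_l$ belongs only to sets of $\mathcal U$ with probability at least $\gamma_l$. When this happens, all parents of all objects of $\mathcal O_l$ are free.

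Subtracting the probability that $\mathcal O_l$ meets $Y$ leaves at least $\beta_{l-1}\gamma_l/2-\beta_l=\beta_l$. This completes the induction.

Since $\beta_j>0$, some object of $V_j$ is free. Hence $\mathrm{cov}_j(Q)>2\rho k$, and Lemma 11 applies with $U=1$. The last statement of the theorem is the case $a=2$. ◀

## 6 Conclusion

For fixed $d$, fixed $\varepsilon$ and bounded weights, the optimal number of paths can be matched in polynomial time, at the price of an exponent that depends only on $d$. Under ETH, some loss of accuracy is unavoidable from four criteria on, even for a constant size ratio.

We have not determined the best exponent. Under ETH, it lies between $\Omega(d)$ and $O(d^2)$, and closing this gap is the main remaining question.

Anchor uses the graph only to obtain an initial approximate Pareto set. It therefore applies to any minimization problem with nonnegative objectives for which such a set can be computed and the nonzero objective values have a polynomially bounded ratio. Its constants are not optimized, and we have not evaluated it experimentally.

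## References

1. A. Archer. Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. In *IPCO*, 2001.
2. A. Badanidiyuru, R. Kleinberg, and H. Lee. Approximating low-dimensional coverage problems. In *SoCG*, 2012.
3. H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.
4. T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47(2), 2014.
5. J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM*, 52(4), 2005.
6. K. L. Clarkson. Algorithms for polytope covering and approximation. In *WADS*, 1993.
7. R. Das, H. Sun, and S. Tomer. Ruling out constant-factor approximations for hitting lines and point guarding. arXiv:2612.45013.
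8. I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM Journal on Computing*, 39(4), 2009. arXiv:0805.2646.
9. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5), 2005.
10. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.
11. R. L. Graham and D. J. Kleitman. Increasing paths in edge ordered graphs. *Periodica Mathematica Hungarica*, 3, 1973.
12. N. Hanusse, D. Ilcinkas, and A. Lentz. Framing algorithms for approximate multicriteria shortest paths. In *ATMOS*, 2020. doi:10.4230/OASIcs.ATMOS.2020.11.
13. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.
14. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
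15. V. Koltun and C. H. Papadimitriou. Approximately dominating representatives. *Theoretical Computer Science*, 371(3), 2007.
16. E. Q. V. Martins. On a multicriteria shortest path problem. *European Journal of Operational Research*, 16(2), 1984.
17. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.
18. J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 26(3), 2013. arXiv:1012.1240.
19. R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*, 27(2), 1998.
20. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of Web sources. In *FOCS*, 2000.
21. G. Tsaggouris and C. Zaroliagis. Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45(1), 2009.
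22. S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348(2–3), 2005.
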